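# NECESSITY OF THE SECOND-ORDER SUFFICIENT CONDITION FOR OPTIMAL ERROR ESTIMATES IN SPARSE SEMILINEAR ELLIPTIC CONTROL WITH REGULAR SWITCHING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control problems for a semilinear Poisson equation with $L^1$ and Tikhonov costs and control bounds are studied on a smooth convex domain. The data are smooth and satisfy a nondegeneracy condition that holds for every tracking functional. The gradient of the adjoint state is assumed not to vanish on the switching set. It is proved that the second-order sufficient optimality condition is then necessary for the known finite element error estimates, of order $h$ for piecewise constant controls and $h^2$ for the variational discretization. At every local minimum that violates the condition, both methods have an $L^2$ error of at least $ch^{2/3}$, for an open and dense set of smooth deformations of any block-structured family of meshes. The exponent $2/3$ is sharp.

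**Key words.** sparse controls, second-order conditions, finite elements, lower error bounds, unique continuation

**AMS subject classifications.** 35J61, 49K20, 49M25, 65N30

## 1. Introduction

This paper concerns the finite element approximation of a semilinear elliptic control problem whose objective contains the $L^1$ norm of the control. Casas, Herzog, and Wachsmuth [6] identified the critical cone of this problem. Assuming that the second derivative is positive on that cone, they proved an error estimate of order $h$ for piecewise constant controls, and of order $h^2$ for the variational discretization of Hinze [10].

An assumption of this kind underlies most of the numerical analysis of nonconvex control problems. It concerns the unknown solution and is hard to verify, so one would like to know whether it is needed. An example of slow convergence does not settle this, since some weaker condition might still give the optimal orders. The question is at which local minima those orders hold.

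We answer it for the Laplacian with smooth data satisfying a mild nondegeneracy condition (Assumptions 1 and 2), at local minima with a regular switching set (Assumption 3). In this setting the optimal orders hold on all admissible meshes *if and only if* the second-order sufficient condition holds (Corollary 5.3). There is also a gap. Whenever the condition fails, every discrete stationary point lies at distance at least $ch^{2/3}$ from the minimum on generic meshes (Theorem 5.2). Here "generic" refers to an open and dense set of smooth deformations of an arbitrary block-structured family, so badly shaped elements are not needed. The exponent is attained (Theorem 6.1).

The discretization perturbs the problem by a term of order $h^2$. The difficulty is to show, for every problem in the class, that this term acts on the degenerate directions. By deforming the mesh, we show that otherwise the Hessians of the state, the adjoint state, and their linearizations satisfy a pointwise identity. We then show that this identity is incompatible with the kink of the control along a curved part of the switching set. The $L^1$ term guarantees that such a part exists. Without that term the theorem is false (Remark 6.2).

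We now describe the relation to earlier work. Error estimates for nonconvex problems start from a second-order or growth condition, both with a Tikhonov term [1, 6] and without one [7, 11]. Criteria for verifying such conditions are given in [9, 15]. Upper bounds at singular solutions of smooth equations were obtained by Brezzi, Rappaz, and Raviart [5] through a Lyapunov–Schmidt reduction, which we also use. The closest converse result known to us is [17], which concerns regularization errors. We know of no earlier result that deduces a second-order condition from a finite element convergence rate.

Several tools are borrowed. We fix a free boundary by a change of variables, in the spirit of [12]. We use superconvergence and error expansions on structured meshes [3, 4], the splitting of the elements from [13], and oscillating rank-one perturbations as in [14]. Proving genericity by unique continuation is familiar from [16].

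Section 2 states the assumptions, and section 3 analyzes degenerate local minima. In section 4 we compute the leading discretization error. The main theorem is proved in section 5, and its sharpness in section 6.

## 2. Statement of the problem and preliminary results

We consider

$$\text{(P)}\qquad \min_{u\in\mathbb K}\ J(u)=F(u)+\mu\|u\|_{L^1(\Omega)},\qquad F(u)=\int_\Omega L(x,y_u)\,dx+\frac\nu2\int_\Omega u^2\,dx,$$

where $\mathbb K=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$ and $y_u$ solves

$$-\Delta y+a(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$

*Assumption* 1. The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and convex with $C^\infty$ boundary $\Gamma$. The real parameters satisfy $\alpha<0<\beta$, $\mu>0$, and $\nu>0$.

*Assumption* 2. The functions $a$ and $L$ belong to $C^\infty(\bar\Omega\times\mathbb R)$, with $a_y\ge0$ and $a_y+|L_{yy}|>0$.

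The last inequality is automatic for $L=\frac12(y-y_d(x))^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. Local minima are understood in this norm.

Put $g(u)=\frac\nu2u^2+\mu|u|$. For $t\in\mathbb R$, let $S(t)$ be the minimizer and $G(t)$ the minimum value of $tu+g(u)$ over $[\alpha,\beta]$. Then $G'=S$. The function $S$ is continuous and piecewise affine, with slope $-1/\nu$ on

$$I=(-\mu-\nu\beta,-\mu)\cup(\mu,\mu-\nu\alpha)$$

and slope $0$ outside $\bar I$. For $X=(y,\varphi)$ in $W=[W^{2,4}(\Omega)\cap H_0^1(\Omega)]^2\subset C^1(\bar\Omega)^2$, define

$$\mathcal AX=(-\Delta\varphi,-\Delta y),\qquad N(X)=\big(L_y(x,y)-a_y(x,y)\varphi,\ S(\varphi)-a(x,y)\big).$$

The operator $\mathcal A$ is symmetric. By [6, Theorem 3.1 and Corollary 3.2], the state and adjoint state $\bar X=(\bar y,\bar\varphi)\in W$ of a local minimum $\bar u$ satisfy

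$$\mathcal A\bar X=N(\bar X),\qquad \bar u=S(\bar\varphi). \tag{2.2}$$

Since $\bar u$ is Lipschitz, $\bar y$ is locally of class $W^{3,4}\cap C^{2,1/2}$, and $\bar\varphi$ is locally of class $C^{4,1/2}$. The *switching set* is $\Sigma=\bar\varphi^{-1}(\partial I)$. It is a compact subset of $\Omega$ because $\mu>0$.

*Assumption* 3. We have $\nabla\bar\varphi\ne0$ on $\Sigma$.

Assumptions 1–3 are in force unless stated otherwise. Let $\chi$ be the characteristic function of $\Omega_I=\bar\varphi^{-1}(I)$. From now on, derivatives of $a$ and $L$ without arguments are evaluated at $(x,\bar y(x))$, and $b=L_{yy}-a_{yy}\bar\varphi$. For $v\in L^2(\Omega)$, define $z_v,w_v\in H_0^1(\Omega)$ by

$$-\Delta z_v+a_yz_v=v,\qquad -\Delta w_v+a_yw_v=bz_v.$$

Then $F''(\bar u)(v,v')=(bz_v,z_{v'})+\nu(v,v')=(w_v+\nu v,v')$.

As $\Sigma$ is a null set, the critical cone of [6] is the subspace

$$C_{\bar u}=\{v\in L^2(\Omega):v=0\text{ a.e. outside }\Omega_I\};$$

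see [6, Remark 3.6 and (3.12)]. By [6, Theorem 3.7],

$$F''(\bar u)v^2\ge0\quad\forall v\in C_{\bar u}. \tag{2.3}$$

The *second-order sufficient condition* is

$$F''(\bar u)v^2>0\quad\forall v\in C_{\bar u}\setminus\{0\}. \tag{2.4}$$

It implies that $\bar u$ is a strict local minimum [6, Theorem 3.9].

The matrix $N'(\bar X)$ is symmetric. Let $\mathcal V\subset W$ be the finite-dimensional kernel of $\mathcal A-N'(\bar X)$. It consists of the pairs $V=(z,w)$ with

$$-\Delta z+a_yz=-\chi w/\nu,\qquad -\Delta w+a_yw=bz. \tag{2.5}$$

Such a pair is determined by $z$. By (2.3), an element $v\in C_{\bar u}$ satisfies $F''(\bar u)v^2=0$ exactly when $w_v+\nu v=0$ in $\Omega_I$, that is, when $(z_v,w_v)\in\mathcal V$. Hence (2.4) is equivalent to $\mathcal V=\{0\}$.

## 3. Analysis of degenerate local minima

We first reduce (P) to a smooth problem in finitely many variables. We then prove the property of $\mathcal V$ on which the lower bound rests.

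### 3.1. Reduction to finite dimensions

Let $V_i=(z_i,w_i)$, $1\le i\le d$, be a basis of $\mathcal V$. Choose $p_i\in C_c^\infty(\Omega)$ with $(p_i,z_j)=\delta_{ij}$, and set $\Xi y=((y,p_i))_{i=1}^d$. Given $\xi\in\mathbb R^d$, we seek $X=(y,\varphi)$ and $\lambda\in\mathbb R^d$ with

$$\mathcal AX-N(X)+(\lambda\cdot p,0)=0,\qquad \Xi(y-\bar y)=\xi. \tag{3.1}$$

The linearization at $(\bar X,0)$ is

$$\mathcal B(E,\lambda)=\big(\mathcal AE-N'(\bar X)E+(\lambda\cdot p,0),\ \Xi E_1\big).$$

If $\mathcal B(E,\lambda)=0$, testing with $V_i$ gives $\lambda_i=0$. Then $E\in\mathcal V$ and $\Xi E_1=0$, so $E=0$. By the Fredholm alternative, $\mathcal B$ is an isomorphism from $W\times\mathbb R^d$ to $L^4(\Omega)^2\times\mathbb R^d$, and from $H_0^1(\Omega)^2\times\mathbb R^d$ to $H^{-1}(\Omega)^2\times\mathbb R^d$.

For $X$ near $\bar X$ in $W$, the set $\varphi^{-1}(\partial I)$ is null by Assumption 3. Dominated convergence then shows that $N:W\to L^4(\Omega)^2$ is $C^1$ near $\bar X$. Thus (3.1) has a locally unique solution $(X(\xi),\lambda(\xi))$ of class $C^1$, with

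$$\partial_iX(0)=V_i,\qquad \lambda(0)=0,\qquad\lambda'(0)=0.$$

The control $u(\xi)=S(\varphi(\xi))$ is feasible and has state $y(\xi)$. We define

$$\Phi(\xi)=J(u(\xi)).$$

If $d=0$, we read $X(\xi)=\bar X$ and $u(\xi)=\bar u$. The next lemma uses (2.2) and (2.3), but not local optimality.

**LEMMA 3.1.** *The following hold.*

1. *The function $\Phi$ is of class $C^\infty$ near $0$, and $\nabla\Phi=\lambda$.*
2. *If $u\in\mathbb K$ is close to $\bar u$ and $\xi=\Xi(y_u-\bar y)$, then $J(u)\ge\Phi(\xi)$, with equality only for $u=u(\xi)$.*

*Proof.* The functional

$$\mathcal L(X)=\int_\Omega\big[L(x,y)-a(x,y)\varphi+G(\varphi)-\nabla y\cdot\nabla\varphi\big]dx$$

has derivative $N(X)-\mathcal AX$. The state equation gives $\Phi(\xi)=\mathcal L(X(\xi))$. Hence $\partial_i\Phi=(\lambda\cdot p,\partial_iy)=\lambda_i$.

To prove smoothness we fix the switching set. Take $\eta\in C_c^\infty(\Omega)$ equal to $1$ near $\Sigma$ and supported where $\nabla\bar\varphi\neq0$. For small $U=(U_1,U_2)\in W$, put

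$$\theta=-\eta U_2\frac{\nabla\bar\varphi}{|\nabla\bar\varphi|^2},\qquad T=\mathrm{id}+\theta.$$

Then $T$ is a $W^{2,4}$ diffeomorphism of $\bar\Omega$. Define $X_U=(y_U,\varphi_U)\in W$ by

$$X_U\circ T=\bar X+U+(\theta\cdot\nabla)\bar X.$$

The second component of the right-hand side is $\bar\varphi+(1-\eta)U_2$. Where $\eta\ne1$, the values of $\bar\varphi$ stay away from $\partial I$. Therefore

$$S(\varphi_U)\circ T=\bar u-\chi(1-\eta)U_2/\nu,$$

which is affine in $U$. Since $W^{1,4}(\Omega)$ is a Banach algebra and $a,L,p_i$ are smooth, the chain rule and the change of variables formula show that

$$(U,\lambda)\mapsto\Big(\big[\mathcal AX_U-N(X_U)+(\lambda\cdot p,0)\big]\circ T,\ \Xi(y_U-\bar y)\Big)$$

is $C^\infty$ with values in $L^4(\Omega)^2\times\mathbb R^d$. Its derivative at $0$ differs from $\mathcal B$ by the terms $(\theta\cdot\nabla)(\mathcal A\bar X-N(\bar X))$ and $\int_\Omega\operatorname{div}(\bar yp_i\theta)\,dx$, which vanish.

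The implicit function theorem yields smooth maps $U(\xi)$ and $\tilde\lambda(\xi)$ such that $(X_{U(\xi)},\tilde\lambda(\xi))$ solves (3.1). As $\xi\to0$, we have $X_{U(\xi)}\to\bar X$ uniformly, and hence in $W$ by (3.1). Local uniqueness gives $\tilde\lambda=\lambda$, which proves part 1.

Suppose that part 2 fails. Then there are feasible $u_k\to\bar u$ such that, with $\xi_k=\Xi(y_{u_k}-\bar y)$,

$$J(u_k)\le\Phi(\xi_k),\qquad \rho_k=\|u_k-u(\xi_k)\|>0.$$

We may assume that $v_k=(u_k-u(\xi_k))/\rho_k\rightharpoonup v$. Then $(y_{u_k}-y(\xi_k))/\rho_k\to z_v$ in $L^2(\Omega)$, and $\Xi z_v=0$. The definition of $S$ gives, for $u\in[\alpha,\beta]$,

$$tu+g(u)-G(t)\ge\tfrac\nu2|u-S(t)|^2+\operatorname{dist}(t,I)\,|u-S(t)|.$$

Test the difference of the two state equations with $\varphi(\xi_k)$, use (3.1), and expand $L$ and $a$ to second order. This gives

$$0\ge\frac{J(u_k)-\Phi(\xi_k)}{\rho_k^2}\ge\frac12(bz_v,z_v)+\frac\nu2+\frac1{\rho_k}\int_\Omega\operatorname{dist}(\varphi(\xi_k),I)\,|v_k|\,dx+o(1).$$

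As $\rho_k\to0$, it follows that $v\in C_{\bar u}$ and $(bz_v,z_v)\le-\nu$. Since $\|v\|\le1$, we get $F''(\bar u)v^2\le0$, and so $(z_v,w_v)\in\mathcal V$. Now $\Xi z_v=0$ forces $z_v=0$, a contradiction. ∎

If $\bar u$ is a local minimum, then $\Phi$ has a local minimum at $0$. Its Hessian there is $\lambda'(0)=0$, so its cubic Taylor term must vanish too. Consequently,

$$|\nabla\Phi(\xi)|\le C|\xi|^3. \tag{3.2}$$

### 3.2. A property of the degenerate directions

For $e\in\mathbb R^n$ write $f_e=e\cdot\nabla f$ and $f_{ee}=e^\top D^2f\,e$. For $V=(z,w)\in\mathcal V$, define

$$q_V(x,e)=\bar y_{ee}(x)\,w_{ee}(x)+\bar\varphi_{ee}(x)\,z_{ee}(x).$$

All four functions are smooth in $\Omega\setminus\Sigma$.

We use the following unique continuation property [2]. If a vector-valued function $V\in H^2_{\rm loc}$ satisfies $|\Delta V|\le C|V|$ in a connected open set and vanishes on a nonempty open subset, then it vanishes identically.

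**PROPOSITION 3.2.** *If $V\in\mathcal V$ and $q_V(x,e)=0$ for all $x\in\Omega\setminus\Sigma$ and $e\in\mathbb R^n$, then $V=0$.*

*Proof.* If $\Sigma=\emptyset$, then $|\bar\varphi|<\mu$ in $\Omega$. Thus $\chi=0$, and (2.5) gives $V=0$.

Otherwise, let $x_0$ maximize $|x|$ on $\Sigma$, and put $\psi=\bar\varphi-\bar\varphi(x_0)$. At $x_0$ the hypersurface $\Sigma$ touches a sphere from inside, so $\psi_{\tau\tau}(x_0)\ne0$ for a tangent vector $\tau$. Choose a small connected neighborhood $D$ of $x_0$ such that $\Sigma_0=\Sigma\cap D$ is the zero set of $\psi$ in $D$, $\nabla\psi\ne0$ in $D$, and every point of $\Sigma_0$ has such a tangent vector. The function $\chi$ equals $1$ on one side of $\Sigma_0$ and $0$ on the other. By (2.5), $z\in C^{1,1/2}$ and $w\in C^{3,1/2}$ locally.

*Step* 1: *$w$ vanishes on $\Sigma_0$.* After shrinking $D$, we can choose finitely many vectors $e$ such that $\psi_{ee}\ne0$ in $D$ and the matrices $ee^\top$ span the symmetric matrices. For these vectors,

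$$z_{ee}=-\bar y_{ee}w_{ee}/\psi_{ee}\quad\text{a.e. in }D. \tag{3.3}$$

Hence $z\in C^{2,1/2}(D)$. By (2.5), $\chi w$ has no jump, so $w=0$ on $\Sigma_0$. Moreover, $w\in C^{4,1/2}(D)$, and therefore $w=\omega\psi$ with $\omega\in C^{3,1/2}(D)$.

*Step* 2: *$\nabla w$ and $D^2w$ vanish on $\Sigma_0$.* In $D$ we have

$$\Delta\bar y=a(x,\bar y)-\bar u(x_0)+\chi\psi/\nu,\qquad \Delta z=a_yz+\omega\chi\psi/\nu.$$

For any $f\in C^{3,1/2}(D)$, the product rule gives

$$(f\chi\psi^3)_{ee}-6f\psi_e^2\,\chi\psi\in C^{1,1/2}(D).$$

Take $f=1/(6\nu|\nabla\psi|^2)$. Then $\bar y-f\chi\psi^3$ and $z-\omega f\chi\psi^3$ have Laplacians in $C^{1,1/2}(D)$, so both are of class $C^3$. Inserting this into $q_V=0$, we find that

$$f\psi_e^2\,(w_{ee}+\omega\psi_{ee})\,\chi\psi\in C^1(D)\quad\forall e\in\mathbb R^n.$$

The gradient of $\chi\psi$ jumps across $\Sigma_0$. Thus $w_{ee}+\omega\psi_{ee}=0$ on $\Sigma_0$ for nontangential $e$, and by continuity for all $e$.

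On the other hand, $w=\omega\psi$ gives $w_{\tau\tau}=\omega\psi_{\tau\tau}$ on $\Sigma_0$ for tangent vectors $\tau$. Therefore $2\omega\psi_{\tau\tau}=0$, and $\omega=0$ on $\Sigma_0$. It follows that $\nabla w=\omega\nabla\psi=0$ and $D^2w=-\omega D^2\psi=0$ there.

*Step* 3: *$z$ and $\nabla z$ vanish on $\Sigma_0$.* By (3.3), $D^2z=0$ on $\Sigma_0$. Hence (2.5) gives $a_yz=bz=0$ there. At a point where $a_y=0$, the inequality $a_y\ge0$ implies $a_{yy}=0$, so $b=L_{yy}\ne0$. Consequently $z=0$ on $\Sigma_0$.

In particular, $\nabla z=c(x)\nabla\psi$ on $\Sigma_0$. Differentiating $z=\psi=0$ twice along a curve in $\Sigma_0$ gives $z_{\tau\tau}=c\,\psi_{\tau\tau}$. Thus $c=0$.

We have shown that $V$ and $\nabla V$ vanish on $\Sigma_0$. Therefore $\chi V\in H^2_{\rm loc}(D)^2$ and $|\Delta(\chi V)|\le C|\chi V|$. Unique continuation gives $\chi V=0$ in $D$. So $V$ vanishes on an open set, and a second application gives $V=0$ in $\Omega$. ∎

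## 4. Finite element approximation of (P)

We call a family $\{\mathcal T_h\}$ of conforming triangulations of polytopes $\Omega_h\subset\Omega$ *admissible* if it has the following properties.

(i) It is shape regular, and all element diameters are comparable to $h$.

(ii) The boundary vertices lie on $\Gamma$, and $\operatorname{dist}(x,\Gamma)\le Ch^2$ for $x\in\Omega\setminus\Omega_h$.

Let $Y_h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions that vanish outside $\Omega_h$. For $f\in H^2(\Omega)\cap H_0^1(\Omega)$, the Ritz projection $R_h$ satisfies the standard estimate

$$\|f-R_hf\|+h\|\nabla(f-R_hf)\|+h^{n/2}\|f-R_hf\|_{L^\infty(\Omega)}\le Ch^2\|f\|_{H^2(\Omega)}. \tag{4.1}$$

Both discrete problems replace (2.1) by its Galerkin approximation in $Y_h$, with exact integration. In $(\mathrm P_h)$ the controls are piecewise constant, and in $(\mathrm Q_h)$ they are not discretized. Controls are extended by zero outside $\Omega_h$.

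For $(\mathrm P_h)$, set $\vartheta=1$ and let $\Pi_h$ be the $L^2$ projection onto the piecewise constants. For $(\mathrm Q_h)$, set $\vartheta=0$ and let $\Pi_h$ be the identity. Let $N_h$ denote $N$ with $S(\varphi)$ replaced by $S(\Pi_h\varphi)$. We call $\bar u_h$ *stationary* if some $X_h=(y_h,\varphi_h)\in Y_h^2$ satisfies

$$\langle\mathcal AX_h,X'\rangle=(N_h(X_h),X')\quad\forall X'\in Y_h^2,\qquad \bar u_h=S(\Pi_h\varphi_h).$$

We use three facts from [6, Theorems 4.1 and 4.5, Lemma 4.2, and section 5]. First, discrete local minima are stationary. Second, every strict local minimum of (P) is a limit of discrete local minima. Third, if $\bar u_h\to\bar u$ in $L^2(\Omega)$, then

$$X_h\to\bar X\ \text{ uniformly},\qquad \|X_h-\bar X\|\le C(h^2+\|\bar u_h-\bar u\|). \tag{4.2}$$

In [6] the sets $\Omega_h$ are also convex, which is automatic for $n=2$. The only finite element estimates these three facts need are consequences of (4.1), inverse inequalities, and the monotonicity of $a$.

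### 4.1. The reduced discrete equation

For $V=(z,w)\in\mathcal V$ and a sequence $\tilde\varphi_h\to\bar\varphi$ in $C^1(\bar\Omega)$, define the normalized consistency error

$$\Lambda_h(V)=h^{-2}\Big[\langle\mathcal A(\bar X-R_h\bar X),V-R_hV\rangle+\big(S(\tilde\varphi_h)-S(\Pi_h\tilde\varphi_h),w\big)\Big]. \tag{4.3}$$

**LEMMA 4.1.** *Let $\bar u_h\to\bar u$ in $L^2(\Omega)$ be a sequence of stationary points on an admissible family. Then there are $\xi_h\to0$ and $\tilde\varphi_h\to\bar\varphi$ in $C^1(\bar\Omega)$ such that*

$$c|\xi_h|-Ch^{2-\vartheta}\le\|\bar u_h-\bar u\|\le C|\xi_h|+Ch^{2-\vartheta}, \tag{4.4}$$

$$|\nabla\Phi(\xi_h)|\le Ch^2,\qquad \partial_i\Phi(\xi_h)=h^2\Lambda_h(V_i)+o(h^2). \tag{4.5}$$

*Proof.* Let $\tilde X_h=(\tilde y_h,\tilde\varphi_h)=\mathcal A^{-1}N_h(X_h)$. Then $X_h=R_h\tilde X_h$, and $\tilde X_h\to\bar X$ in $W$ by (4.2). Put $\xi_h=\Xi(\tilde y_h-\bar y)$. We have

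$$\mathcal A\tilde X_h-N(\tilde X_h)=r_h'+r_h'', \tag{4.6}$$

where

$$r_h'=N_h(X_h)-N_h(\tilde X_h),\qquad r_h''=\big(0,\ S(\Pi_h\tilde\varphi_h)-S(\tilde\varphi_h)\big).$$

By (4.1), $\|r_h'\|\le Ch^2$. To estimate $r_h''$, write $S_h=S(\tilde\varphi_h)$, which vanishes near $\Gamma$. For $f\in H_0^1(\Omega)$,

$$(S_h-S(\Pi_h\tilde\varphi_h),f)=(S_h-\Pi_hS_h,f-\Pi_hf)+(\Pi_hS_h-S(\Pi_h\tilde\varphi_h),f). \tag{4.7}$$

The first term is bounded by $Ch^2\|\nabla f\|$. The function $\Pi_hS_h-S(\Pi_h\tilde\varphi_h)$ is $O(h)$ and vanishes on the elements that do not meet $\tilde\varphi_h^{-1}(\partial I)$. By Assumption 3, this set lies in a fixed number of uniformly Lipschitz graphs. The integral of $|f|$ over its $Ch$-neighborhood is therefore at most $Ch\|f\|_{W^{1,1}(\Omega)}$. Hence $\|r_h''\|_{H^{-1}}\le Ch^2$.

Set $E_h=\tilde X_h-X(\xi_h)$. Subtracting (3.1) from (4.6) gives

$$\mathcal AE_h-D_hE_h-(\lambda(\xi_h)\cdot p,0)=r_h'+r_h'',\qquad\Xi E_{h,1}=0.$$

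Here $D_h$ is a uniformly bounded matrix of difference quotients, which tends to $N'(\bar X)$ pointwise outside $\Sigma$. It therefore converges in $L^2$, and so in the operator norm from $H_0^1$ to $H^{-1}$. Since $\mathcal B$ is invertible,

$$\|E_h\|_{H^1}+|\lambda(\xi_h)|\le Ch^2.$$

In particular, $\|\bar u_h-u(\xi_h)\|\le Ch^{2-\vartheta}$. The norm $\|u(\xi)-\bar u\|$ is comparable to $|\xi|$, because $u(\cdot)$ is Lipschitz and $\xi=\Xi(y_{u(\xi)}-\bar y)$. This proves (4.4) and the first part of (4.5).

Testing the equation for $E_h$ with $V_i$ gives

$$\lambda_i(\xi_h)=-(r_h'+r_h'',V_i)+o(h^2).$$

We express $r_h'$ by difference quotients as well. Since $\Pi_h$ is self-adjoint and tends strongly to the identity, and $\|X_h-\tilde X_h\|\le Ch^2$, we obtain

$$\begin{aligned}(r_h',V_i)&=(X_h-\tilde X_h,N'(\bar X)V_i)+o(h^2)\\&=-\langle\mathcal A(\tilde X_h-R_h\tilde X_h),V_i-R_hV_i\rangle+o(h^2).\end{aligned}$$

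The second line uses $N'(\bar X)V_i=\mathcal AV_i$ and Galerkin orthogonality. By (4.1), replacing $\tilde X_h$ with $\bar X$ changes it by $o(h^2)$. ∎

### 4.2. The consistency error on block-structured meshes

The Kuhn triangulation of $\mathbb R^n$ is cut out by the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_j\in\mathbb Z$. When scaled by $h$ with $1/h\in\mathbb N$, it subdivides the simplex $\hat T=\{1\ge x_1\ge\dots\ge x_n\ge0\}$.

Let $\hat\Omega$ be a compact convex polytope, triangulated into simplices that we call *blocks*. Number the vertices, and identify each block affinely with $\hat T$, respecting their order. The resulting subdivisions of the blocks form a conforming mesh [8].

A *block map* is a bi-Lipschitz map $\Psi$ from $\hat\Omega$ onto $\bar\Omega$ that is $C^\infty$ on each closed block. Its nodal interpolant $\Psi_h$ satisfies

$$\|\Psi-\Psi_h\|_{L^\infty}+h\|D\Psi-D\Psi_h\|_{L^\infty}\le Ch^2.$$

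So $\Psi_h$ is bi-Lipschitz for small $h$, and the image meshes form an admissible family. We call such a family *block-structured*.

Block maps exist. Place the origin inside both domains, let $\rho$ and $\hat\rho$ be their gauge functions, and take blocks with a vertex at the origin. Choose a smooth nonincreasing $\eta$ equal to $1$ near $0$ and to $0$ near $1$. For small $c>0$, an example is

$$\Psi(x)=\big[c\,\eta(\hat\rho(x))+(1-\eta(\hat\rho(x)))\,\hat\rho(x)/\rho(x)\big]x.$$

We now fix an arbitrary block map $\Psi^0$. Let $\mathcal D$ be the set of $C^\infty$ diffeomorphisms of $\bar\Omega$ that equal the identity near $\Gamma$, with the $C^1$ topology. For $\Theta\in\mathcal D$, let $\mathcal T_h(\Theta)$ be the family generated by $\Psi=\Theta\circ\Psi^0$.

Let $Z$ be the image under $\Psi$ of the faces of the blocks. For $x\notin Z$, let $M(x)$ be the Jacobian of $\Psi$ at $\Psi^{-1}(x)$, in the coordinates of $\hat T$.

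For a symmetric matrix $H$, let $\pi_H$ be the difference between $\frac12x^\top Hx$ and its nodal interpolant on the Kuhn triangulation. This function is Lipschitz and $\mathbb Z^n$-periodic. For invertible $M$, define

$$B_M(H,H')=\int_{[0,1]^n}M^{-\top}\nabla\pi_{M^\top HM}\cdot M^{-\top}\nabla\pi_{M^\top H'M}\,dx.$$

For the rest of this section we fix $V=(z,w)\in\mathcal V$.

**LEMMA 4.2.** *There is a number $\Lambda_\Gamma$, independent of $\Theta$, such that on $\mathcal T_h(\Theta)$*

$$h^{-2}\langle\mathcal A(\bar X-R_h\bar X),V-R_hV\rangle\to\Lambda_\Gamma+\int_\Omega\big[B_M(D^2\bar y,D^2w)+B_M(D^2\bar\varphi,D^2z)\big]dx.$$

*Proof.* Let $I_h$ denote nodal interpolation, and first let $f\in C^\infty(\bar\Omega)$. Taylor's formula gives, in each block,

$$\nabla(f-I_hf)(\Psi_h(\hat x))=hM^{-\top}(\nabla\pi_{M^\top D^2f\,M})(\hat x/h)+O(h^2). \tag{4.8}$$

Here $M$ and $D^2f$ may be frozen at any point of the block within distance $O(h)$. Summing over the lattice cubes, we get

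$$h^{-2}\int_{\Omega_h}\nabla(f-I_hf)\cdot\nabla(f'-I_hf')\,dx\to\int_\Omega B_M(D^2f,D^2f')\,dx. \tag{4.9}$$

By density and the interpolation estimate, this holds for all $f,f'\in H^2(\Omega)$.

Next let $v_h\in Y_h$ and $\hat v_h=v_h\circ\Psi_h$. Fix a coordinate direction $i$. Every Kuhn simplex has exactly one edge in that direction, and we group the simplices according to this edge. On each group, $\partial_i\hat v_h$ is constant. A complete group contains one translate of each of the $n!$ simplices of a cube, so $(\nabla\pi_H)(\cdot/h)$ has integral zero over it. The groups cut by faces of blocks have total measure $O(h)$.

Transforming to the blocks and freezing the coefficients in (4.8) on each group, we obtain for smooth $f$

$$\Big|\int_{\Omega_h}\nabla(f-I_hf)\cdot\nabla v_h\,dx\Big|\le C_fh^{3/2}\|\nabla v_h\|.$$

By density, the bound $o(h)\|\nabla v_h\|$ holds for $f\in H^2(\Omega)$. If also $f\in H_0^1(\Omega)$, then $I_hf\in Y_h$ after extension by zero, and hence $\|\nabla(R_hf-I_hf)\|=o(h)$. We may thus replace $R_h$ by $I_h$ and apply (4.9).

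It remains to treat $h^{-2}\int_{\Omega\setminus\Omega_h}f_0\,dx$, where $f_0=\nabla\bar y\cdot\nabla w+\nabla\bar\varphi\cdot\nabla z$ is continuous on $\bar\Omega$. With $\Psi_{h,t}=\Psi_h+t(\Psi-\Psi_h)$, the transport formula expresses it, up to orientation, as

$$\int_0^1\int_{\partial\hat\Omega}f_0(\Psi_{h,t})\ h^{-2}(\Psi-\Psi_h)\cdot(\operatorname{cof}D\Psi_{h,t})\hat n\ d\sigma\,dt.$$

Componentwise, $h^{-2}(\Psi-\Psi_h)(\hat x)=\pi_{D^2\Psi(\hat x)}(\hat x/h)+O(h)$. This converges weakly* on every boundary face, while the other factors converge uniformly. The limit $\Lambda_\Gamma$ involves $\Psi$ only near $\partial\hat\Omega$, where $\Psi=\Psi^0$. ∎

For $(\mathrm P_h)$ we also need the second term in (4.3), which depends on how $\Sigma$ cuts the lattice. Let $x_*$ be the barycenter of the Kuhn simplex containing $x$, and set

$$K=\int_{[0,1]^n}(x-x_*)(x-x_*)^\top dx,\qquad\zeta=M^\top\nabla\bar\varphi.$$

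For $x\in\Sigma$, let $[S']=\pm1/\nu$ be the jump of $S'$ at $\bar\varphi(x)$. Define

$$\delta(x)=\inf\{j\cdot\zeta(x):j\in\mathbb Z^n,\ j\cdot\zeta(x)>0\}\quad\text{on }\Sigma\setminus Z,$$

and $\delta=1$ on $\Sigma\cap Z$. Finally, put $\varepsilon(\Theta)=\int_\Sigma\delta\,d\sigma$. Outside $Z$, we have $\delta=0$ unless $\zeta$ is a real multiple of an integer vector.

**LEMMA 4.3.** *Let $\vartheta=1$ and $\tilde\varphi_h\to\bar\varphi$ in $C^1(\bar\Omega)$. Every accumulation point of $h^{-2}(S(\tilde\varphi_h)-S(\Pi_h\tilde\varphi_h),w)$ lies within $C\varepsilon(\Theta)$ of*

$$-\frac1\nu\int_{\Omega_I}\zeta^\top KM^\top\nabla w\,dx+\int_{\Sigma\setminus Z}[S']\,w\,\frac{\zeta^\top K\zeta}{2|\nabla\bar\varphi|}\,d\sigma. \tag{4.10}$$

*The constant $C$ is independent of the sequence and locally uniform in $\Theta$.*

*Proof.* We use (4.7) with $f=w$. In its first term, the elements meeting $\tilde\varphi_h^{-1}(\partial I)$ contribute $O(h^3)$. On the others, a first-order expansion of $\tilde\varphi_h$ and $w$ leads to the volume integral in (4.10).

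For the second term, fix $k\in\partial I$ and a block. For $j\in\mathbb Z^n$ with $hj$ in the block, put

$$x_j=\Psi(hj),\qquad t_j=(\tilde\varphi_h(x_j)-k)/h.$$

Only $O(h^{1-n})$ lattice cubes meet the level $k$. After division by $h^2$, such a cube $h(j+[0,1]^n)$ contributes

$$h^{n-1}\big([S']\,w\,|\det M|\,\gamma(t_j,\zeta)+o(1)\big),$$

with coefficients evaluated at $x_j$, where

$$\gamma(t,\zeta)=\int_{[0,1]^n}\big[(t+\zeta\cdot x)_+-(t+\zeta\cdot x_*)_+\big]dx.$$

The function $\gamma(\cdot,\zeta)$ is Lipschitz with compact support, and $\int_{\mathbb R}\gamma\,dt=\frac12\zeta^\top K\zeta$.

Let $O$ be the image of the open block, and let $\Sigma_k=O\cap\{\bar\varphi=k\}$. On $O\times\mathbb R$, consider the measures with masses $h^{n-1}|\det M(x_j)|$ at the points $(x_j,t_j)$. They are locally bounded. Let $\mathfrak m$ be a vague limit along a subsequence.

Increasing $j_i$ by one changes $t_j$ by $\zeta_i(x_j)+o(1)$. So $\mathfrak m$ is invariant under $(x,t)\mapsto(x,t+\zeta_i(x))$ for each $i$. Moreover, for $f\in C_c(O\times\mathbb R)$, the coarea formula gives

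$$\begin{aligned}\int\!\!\int_{[0,1]^n}f(x,t+\zeta(x)\cdot x')\,dx'\,d\mathfrak m&=\lim_{h\to0}\frac1h\int_Of\Big(x,\frac{\tilde\varphi_h(x)-k}h\Big)dx\\&=\int_{\Sigma_k}\int_{\mathbb R}f\,dt\,\frac{d\sigma}{|\nabla\bar\varphi|}.\end{aligned}$$

Hence $\mathfrak m$ disintegrates as $\mathfrak m_x(dt)\,d\sigma(x)/|\nabla\bar\varphi|$ over $\Sigma_k$. For almost every $x$, the measure $\mathfrak m_x$ has every period $\tau=j\cdot\zeta(x)>0$, and its convolution with a probability measure is Lebesgue measure. It therefore gives mass $\tau$ to every half-open interval of length $\tau$. Consequently,

$$\Big|\int\gamma\,d\mathfrak m_x-\int\gamma\,dt\Big|\le C\delta(x).$$

This gives the assertion away from $Z$. By the coarea formula, the elements within distance $r$ of $Z$ contribute at most $C\sigma(\Sigma\cap\{\operatorname{dist}(\cdot,Z)\le2r\})$ in the limit. As $r\to0$, this tends to $C\sigma(\Sigma\cap Z)$. All constants depend on $\Theta$ only through bounds for $M$ and $M^{-1}$. ∎

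To combine the two lemmas, define

$$\mathcal W(x,M)=B_M(D^2\bar y,D^2w)+B_M(D^2\bar\varphi,D^2z)-\frac{\vartheta\chi}{\nu}\nabla\bar\varphi^\top MKM^\top\nabla w,$$

$$\Lambda(\Theta)=\Lambda_\Gamma+\int_\Omega\mathcal W(x,M(x))\,dx+\vartheta\int_{\Sigma\setminus Z}[S']\,w\,\frac{\zeta^\top K\zeta}{2|\nabla\bar\varphi|}\,d\sigma.$$

Then, for every sequence $\tilde\varphi_h\to\bar\varphi$ in $C^1(\bar\Omega)$,

$$\limsup_{h\to0}|\Lambda_h(V)-\Lambda(\Theta)|\le C\vartheta\,\varepsilon(\Theta). \tag{4.11}$$

## 5. Necessity of the second-order condition

We now use Proposition 3.2 to show that the consistency error stays away from zero on generic meshes.

**LEMMA 5.1.** *Let $V\in\mathcal V\setminus\{0\}$. There is an open and dense set $\mathcal G\subset\mathcal D$ such that $\liminf_{h\to0}|\Lambda_h(V)|>0$ on $\mathcal T_h(\Theta)$ for every $\Theta\in\mathcal G$, for both discretizations, and for every sequence $\tilde\varphi_h\to\bar\varphi$ in $C^1(\bar\Omega)$.*

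*Proof.* The intersection of two open dense sets is open and dense, so we may fix $\vartheta$.

*Step* 1: *stability.* Suppose that $\varepsilon(\Theta)=0$ and $\Lambda(\Theta)\ne0$. Then $\sigma(\Sigma\cap Z)=0$. If $\Theta_l\to\Theta$, the corresponding matrices $M_l$ converge to $M$ pointwise outside $Z$, and they and their inverses are uniformly bounded. The infimum defining $\delta$ is upper semicontinuous in $\zeta$. Dominated convergence gives $\varepsilon(\Theta_l)\to0$ and $\Lambda(\Theta_l)\to\Lambda(\Theta)$.

By (4.11), the conclusion therefore holds in a neighborhood of $\Theta$. It remains to prove that such $\Theta$ are dense.

*Step* 2: *the condition $\varepsilon=0$ holds on a dense set.* Compose a given $\Theta$ on the left with $x\mapsto x+\eta(x)(Ax+c)$. Here $\eta\in C_c^\infty(\Omega)$ equals $1$ near $\Sigma$, and the matrix $A$ and vector $c$ are small. At a fixed $x\in\Sigma$, the new vector $\zeta$ is

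$$M(x')^\top(\mathrm{Id}+A)^\top\nabla\bar\varphi(x),\qquad x'=(\mathrm{Id}+A)^{-1}(x-c).$$

Use $(A,x')$ as parameters. For $x'\notin Z$, this vector is an affine surjective function of $A$. The real multiples of integer vectors form a null set, so $\delta(x)=0$ for almost every $(A,c)$. By Fubini's theorem, $\varepsilon=0$ for almost every small $(A,c)$.

*Step* 3: *stretching the mesh.* Suppose that $\varepsilon(\Theta)=0$ and $\Lambda(\Theta)=0$. By Proposition 3.2 and continuity, there are $x_1\in\Omega\setminus(\Sigma\cup Z)$ and a unit vector $e$ with $q_V(x_1,e)\ne0$. After a small change of $e$, the vector $\omega=M(x_1)^\top e$ also satisfies

$$\omega_1\omega_2(\omega_1+\omega_2)\ne0. \tag{5.1}$$

For $\tau>-1$ and $x$ near $x_1$, put

$$M_\tau=(\mathrm{Id}+\tau ee^\top)M(x),\qquad f(x,\tau)=(1+\tau)\,\mathcal W(x,M_\tau).$$

The function $f$ is smooth, and it is rational in $\tau$. At $x_1$, as $\tau\to\infty$,

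$$M_\tau^{-\top}=(\mathrm{Id}-ee^\top)M^{-\top}+O(\tau^{-1}),\qquad M_\tau^\top HM_\tau=\tau^2(e^\top He)\,\omega\omega^\top+O(\tau).$$

It follows that

$$f(x_1,\tau)=\kappa\,q_V(x_1,e)\,\tau^5+O(\tau^4),\qquad \kappa=\int_{[0,1]^n}\big|(\mathrm{Id}-ee^\top)M^{-\top}\nabla\pi_{\omega\omega^\top}\big|^2dx.$$

We claim that $\kappa>0$. The kernel of $(\mathrm{Id}-ee^\top)M^{-\top}$ is spanned by $\omega$, and the gradient of $\frac12(\omega\cdot x)^2$ is parallel to $\omega$. On $\hat T$, the gradient of its interpolant has first two components $\omega_1^2/2$ and $\omega_1\omega_2+\omega_2^2/2$. By (5.1), this gradient is not parallel to $\omega$, which proves the claim.

Thus $f(x_1,\cdot)$ is analytic and not affine. Hence $\partial_\tau^jf(x_1,0)\ne0$ for some $j\ge2$. Choose a ball $D$ around $x_1$, with closure in $\Omega\setminus(\Sigma\cup Z)$, on which this derivative keeps its sign.

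Take a nonzero $\eta\in C_c^\infty(D)$ with $\eta\ge0$, and a smooth $1$-periodic function $\phi$ with $\int_0^1(\phi')^jdt\ne0$. For small $s$ and $l\in\mathbb N$, define

$$T(x)=x+\frac sl\,\eta(x)\,\phi(l\,e\cdot x)\,e.$$

Then $T\in\mathcal D$ and $\|T-\mathrm{id}\|_{C^1}\le C|s|$, uniformly in $l$. Passing from $\Theta$ to $T\circ\Theta$ changes neither $\varepsilon$ nor the surface integral in $\Lambda$. Since $\Lambda(\Theta)=0$,

$$\Lambda(T\circ\Theta)=\int_D\big[\mathcal W(T(x),DT\,M)\det DT-\mathcal W(x,M)\big]dx.$$

As $l\to\infty$, this converges to

$$\ell(s)=\int_D\int_0^1\big[f(x,s\eta(x)\phi'(t))-f(x,0)\big]dt\,dx.$$

We have

$$\ell^{(j)}(0)=\int_D\partial_\tau^jf(x,0)\,\eta^j\,dx\int_0^1(\phi')^jdt\ne0.$$

So $\ell(s)\ne0$ for arbitrarily small $s$. For such $s$ and large $l$, we get $\Lambda(T\circ\Theta)\ne0$. ∎

**THEOREM 5.2.** *Let Assumptions 1–3 hold, and let $\bar u$ be a local minimum of* (P) *that violates* (2.4). *For every block map $\Psi^0$ there is an open and dense set $\mathcal G\subset\mathcal D$ with the following property. For each $\Theta\in\mathcal G$ there are $c,h_0>0$ such that every stationary point $\bar u_h$ of $(\mathrm P_h)$ or $(\mathrm Q_h)$ on $\mathcal T_h(\Theta)$, with $h\le h_0$, satisfies*

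$$\|\bar u_h-\bar u\|_{L^2(\Omega)}\ge c\,h^{2/3}.$$

*If $\Phi(\xi)-\Phi(0)=O(|\xi|^m)$ for an integer $m\ge4$, the exponent can be replaced by $2/(m-1)$.*

*Proof.* Since (2.4) fails, $d\ge1$. Take $\mathcal G$ from Lemma 5.1 with $V=V_1$. By (3.2), the hypothesis of the last assertion always holds with $m=4$, so it suffices to prove that assertion. As $\Phi$ is smooth, the hypothesis gives $|\nabla\Phi(\xi)|\le C|\xi|^{m-1}$.

If the assertion fails for some $\Theta\in\mathcal G$, then one of the two methods has stationary points with $\|\bar u_h-\bar u\|=o(h^{2/(m-1)})$ along a sequence $h\to0$. Since $2/(m-1)<1$, inequality (4.4) gives $|\xi_h|=o(h^{2/(m-1)})$. Thus $\nabla\Phi(\xi_h)=o(h^2)$. By (4.5), $\Lambda_h(V_1)\to0$ along this sequence, contrary to Lemma 5.1. ∎

**COROLLARY 5.3.** *Let Assumptions 1–3 hold at a local minimum $\bar u$ of* (P), *and fix a block map $\Psi^0$. The following are equivalent.*

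1. *The second-order sufficient condition* (2.4) *holds.*
2. *On every admissible family, $(\mathrm P_h)$ has local minima with $\|\bar u_h-\bar u\|=O(h)$.*
3. *On every admissible family, $(\mathrm Q_h)$ has local minima with $\|\bar u_h-\bar u\|=O(h^2)$.*
4. *For all $\Theta$ in some nonempty open subset of $\mathcal D$, one of the two methods has stationary points on $\mathcal T_h(\Theta)$ with $\|\bar u_h-\bar u\|=o(h^{2/3})$ along some sequence $h\to0$.*

*Proof.* Under (2.4), $\bar u$ is strict and hence a limit of discrete local minima. Since $d=0$, inequality (4.4) gives statements 2 and 3, which are the $L^2$ estimates of [6]. Each of them implies statement 4. Statement 4 implies statement 1 by Theorem 5.2. ∎

*Remark* 5.4. The equivalence of statements 1 and 3 needs less than Assumption 3. It suffices that $\Sigma$ is a null set and contains one point where $\nabla\bar\varphi\ne0$ and $\bar\varphi_{\tau\tau}\ne0$ for some tangent vector $\tau$.

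Indeed, Proposition 3.2 and Lemma 4.2 use nothing more. For $\vartheta=0$ the function $\Lambda$ is continuous, so Step 3 of Lemma 5.1 shows that it is nonzero on an open and dense set. Subtracting (2.2) from (4.6), testing with $V\in\mathcal V$, and using (4.2) gives

$$h^2\Lambda_h(V)=o\big(h^2+\|\bar u_h-\bar u\|\big).$$

This excludes the order $h^2$ on that set when $\mathcal V\ne\{0\}$. For the converse, the proof of (4.4) with $d=\vartheta=0$ uses only that $\Sigma$ is null. We make no claim when $\Sigma$ has positive measure.

## 6. Sharpness of the results

The exponents in Theorem 5.2 are attained for every even $m\ge4$. The case $m=4$ gives $2/3$.

**THEOREM 6.1.** *Under the hypotheses of Theorem 5.2, suppose that the first nonzero Taylor term of $\Phi-\Phi(0)$ has degree $m$ and is positive definite. Then $\bar u$ is a strict local minimum. On every admissible family, every sequence of stationary points of $(\mathrm P_h)$ or $(\mathrm Q_h)$ converging to $\bar u$ satisfies*

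$$\|\bar u_h-\bar u\|\le Ch^{2/(m-1)}.$$

*For $\Theta\in\mathcal G$ this order is exact. Every even $m\ge4$ occurs for some problem satisfying Assumptions 1–3.*

*Proof.* Strictness follows from Lemma 3.1. Euler's identity for the leading Taylor term gives $\xi\cdot\nabla\Phi(\xi)\ge c|\xi|^m$. Hence (4.5) implies $|\xi_h|^{m-1}\le Ch^2$, and (4.4) gives the upper bound. The lower bound is Theorem 5.2.

For the examples, let $\Omega$ be the unit ball and $a(x,y)=y$. The solution $\varphi_0\in H_0^1(\Omega)$ of $-\Delta\varphi_0+\varphi_0=1$ is radial, with negative radial derivative away from the origin. Choose $c_1$ with $\mu<c_1\varphi_0(0)<\mu-\nu\alpha$, and set

$$\bar\varphi=c_1\varphi_0,\qquad\bar u=S(\bar\varphi),\qquad\bar y=y_{\bar u}.$$

Then $\Sigma$ is a sphere, $\Omega_I$ is the ball it bounds, and Assumption 3 holds. Take a nonzero $\eta\in C_c^\infty(\Omega_I)$ with $\eta\ge0$, and define

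$$L(x,y)=c_1y+\eta(x)\sum_{j=2}^mc_j\,(y-\bar y(x))^j.$$

Assumption 2 and (2.2) hold for all $c_2,\dots,c_m$, and

$$F''(\bar u)v^2=\nu\|v\|^2+2c_2\int_\Omega\eta z_v^2\,dx.$$

The compact operator on $L^2(\Omega_I)$ associated with the last integral has a strictly positive integral kernel. Its largest eigenvalue $\rho$ is therefore simple, with a positive eigenfunction. With $c_2=-\nu/(2\rho)$, condition (2.3) holds, $d=1$, and we may take $z_1>0$.

Changing $c_j$ by $t$, for $j\ge3$, leaves $\mathcal V$ and $\Xi$ unchanged and adds $t\int_\Omega\eta(y_u-\bar y)^jdx$ to $J$. For both problems, $y(\xi)=\bar y+\xi z_1+o(\xi)$. Apply part 2 of Lemma 3.1 to each problem, with the control $u(\xi)$ of the other. This shows that $\Phi$ changes by

$$t\,\xi^j\int_\Omega\eta z_1^j\,dx+o(|\xi|^j).$$

The integral is positive. We can therefore choose $c_3,\dots,c_m$ in turn so that $\Phi(\xi)=\Phi(0)+\xi^m+o(|\xi|^m)$. For even $m$, Lemma 3.1 shows that $\bar u$ is a strict local minimum. ∎

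*Remark* 6.2. Theorem 5.2 is false for $\mu=0$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$, and take

$$a(x,y)=y,\qquad L(x,y)=y^4-\tfrac\nu2(1+\lambda_1)^2y^2.$$

Testing the continuous or discrete state equation with its solution $y$ gives $\|u\|\ge(1+\lambda_1)\|y\|$. Hence zero is a global minimum of the continuous problem and of both discrete problems, on every mesh. The bounds are inactive and the switching set is empty. Yet $F''(0)$ vanishes on the first eigenfunction. Thus the error is zero although the second-order sufficient condition fails.
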